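# Nearly optimal lower dimensional approximation schemes for stochastic programs

Claude

*Autonomous unpublished manuscript*

Birge and Qi proposed replacing the distribution of the $l$-dimensional right-hand side of a two-stage linear program by a mixture of $K$ continuous distributions on affine subspaces of dimension $r$. Their analysis uses the Wasserstein metric, which cannot certify an error below order $K^{-1/(l-r)}$. We determine the best rate, up to logarithms, for mixtures chosen without knowledge of the program. We assume complete recourse, $1\le r<l$, a moment of order greater than one, and a density within constant factors of a finite sum of bounded quasi-concave functions. Let $\gamma=\min\{1,(l+1)/(2(l-r))\}$. A single mixture gives gradient error $O((\log K/K)^{\gamma})$ and value error $O((\log K/K)^{\gamma+1/(l-r)})$, uniformly over all decisions and all normalized programs with a bounded number of dual vertices. Neither exponent can be increased once $l-r+2$ dual vertices are allowed. For $r\le l-2$, neither can be reached with parallel subspaces.

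**Keywords:** Stochastic programming, lower dimensional approximation, convergence rate, derivative, discrepancy.

## 1. Introduction

The subject of this paper is the two-stage program

$$\text{minimize } c^{\mathrm T}x+\Psi(x)\quad\text{subject to } x\in X, \tag{1.1}$$

where $X$ is a polyhedron, $\Psi(x)=\int\psi(Tx-\xi)P(d\xi)$, $\xi\in\mathbb R^l$, and

$$\psi(Tx-\xi)=\min\{q^{\mathrm T}y: Wy=\xi-Tx,\ y\ge0\}=\max_j\pi_j^{\mathrm T}(\xi-Tx). \tag{1.2}$$

We assume complete recourse and dual feasibility, so the dual feasible set is a polytope. The $\pi_j$ are its vertices. The program is *normalized* if all $|\pi_j|\le1$ and $\|T\|\le1$, which can be arranged by scaling $q$ and $x$.

When $P$ has a density, $\Psi$ is differentiable, while its scenario approximations generally are not. Birge and Qi [3] therefore introduced approximations of the form

$$Q(A)=\sum_{i=1}^K p_i\,Q_i\{\eta\in\mathbb R^r: H_i\eta+\beta_i\in A\}, \tag{1.3}$$

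with continuous distributions $Q_i$. Such a measure is carried by $K$ affine subspaces of dimension $r$, which we call *$r$-flats*. Put $d=l-r$. Theorem 4.4 of [3] bounds the Wasserstein distance from $P$ to a mixture of this kind, and so controls the value error for all programs at once. Theorem 4.5 of [3] gives a condition for differentiability when the flats are parallel. The Wasserstein distance, however, is at least of order $K^{-1/d}$.

We measure the errors directly. For a probability measure $Q$ with finite first moment, let $\Psi_Q$ be the expected recourse function under $Q$. The errors of order $0$ and $1$ at $x$ are

$$|\Psi_Q(x)-\Psi(x)|\qquad\text{and}\qquad\max\{|g-\nabla\Psi(x)|: g\in\partial\Psi_Q(x)\}.$$

Let $e_k(Q,N)$ be the supremum of the error of order $k$ over all $x$ and all normalized programs with at most $N$ dual vertices. Set

$$\gamma_k=\frac{1-k}{d}+\min\Big\{1,\frac{l+1}{2d}\Big\},\qquad k=0,1. \tag{1.4}$$

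Suppose that $1\le r<l$ and that $P$ satisfies the moment and density conditions (i) and (ii) of section 4. These require no smoothness and hold for every log-concave density. We prove that, for $N\ge d+2$ and $K\ge2$,

$$C^{-1}K^{-\gamma_k}\le\inf_Q e_k(Q,N)\le CN\Big(\frac{\log K}{K}\Big)^{\gamma_k}, \tag{1.5}$$

where $Q$ ranges over the mixtures (1.3). One random construction gives the upper bound for both $k$ and all $N$. It is also optimal in the Wasserstein metric up to a logarithm, and it preserves differentiability almost surely for each given program. Its flats have many directions, and this is necessary when $r\le l-2$.

The closest uniform results that we know concern scenarios, that is, $r=0$, with $N=2$. There $e_1$ is essentially half-space discrepancy, whose optimal order $K^{-1/2-1/(2l)}$ is due to Alexander [2] and Matoušek [15]. The error $e_0$ corresponds to the approximation of zonoids, with optimal order $K^{-1/2-3/(2l)}$ [6, 16, 17]. Ehler et al. [7] obtained optimal rates for measures on curves, tested against Sobolev functions. For the volume of one fixed set, Janáček [10], extending Kendall [12], found the variance of estimates from randomly placed periodic grids of flats. His exponent reappears in theorem 4.2(c).

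Quasi-Monte Carlo methods and preintegration have been analyzed for a fixed program or integrand [8, 13], and point sets can have much smaller discrepancy when facet directions are prescribed [1]. Those results are not uniform over programs. Conversely, our lower bounds do not apply to approximations tuned to a known $W$.

Section 2 contains a variance estimate for random flats. Section 3 uses it to move part of a density onto flats, and section 4 combines such steps into the main theorem. Section 5 proves the lower bounds, and section 6 gives examples.

## 2. Estimation of integrals from random flats

Let $\mathcal F$ be the class of convex functions on $\mathbb R^l$ with Lipschitz constant at most one. Let $\mathcal F_N$ consist of the maxima of at most $N$ affine functions with gradients of norm at most one. Let $\mathcal R_N\subset\mathcal F_N$ consist of those of the form $\max_j\pi_j^{\mathrm T}(\xi-z)$, $z\in\mathbb R^l$. For a signed measure $\mu$, $\phi\in\mathcal F$ and $|v|\le1$, put

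$$\Delta_0(\mu;\phi,v)=\Big|\int\phi\,d\mu\Big|,\qquad \Delta_1(\mu;\phi,v)=\int\phi'(\xi;v)\,\mu(d\xi),$$

where $\phi'$ is the one-sided directional derivative. Every polytope is the dual feasible set of a program with complete recourse. Also, the directional derivative of a finite convex function is the support function of its subdifferential. Hence

$$e_k(Q,N)=\sup\{\Delta_k(Q-P;\phi,v):\phi\in\mathcal R_N,\ |v|\le1\}. \tag{2.1}$$

We need Bernstein's inequality in the following form.

**THEOREM 2.1**

Let $Y_1,\dots,Y_n$ be independent and identically distributed, with $|Y_i|\le M$ and variance at most $V$. For $\tau>0$, their average is within $\sqrt{2V\tau/n}+2M\tau/n$ of its mean with probability at least $1-2e^{-\tau}$.

*Proof*

See [4, section 2.8]. □

Write $B_R$ for the closed ball of radius $R$ about the origin. In this section and the next, $1\le r<l$, $D$ is a convex body with $B_1\subset D\subset B_l$, and $0<h\le1$. Constants $C$ depend only on $l$ and, in section 3, on a parameter $\Lambda$.

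Put $a=h/(2l+4)$ and choose a maximal subset of $(1-a)D$ with mutual distances at least $2a$. Assign each point of $D$ to a nearest chosen point, breaking ties in a fixed order. This partitions $D$ into Borel *cells* $S$. Since $(1-a)D+B_a\subset D$, each cell contains an open ball of radius $a$. Every point of $D$ is within $la+2a=h/2$ of a chosen point, so each cell has diameter at most $h$. We write $\|G\|_S=\sup_S|G|$.

**LEMMA 2.2**

For $\phi\in\mathcal F$, let $\omega_S$ be the diameter of the set of all subgradients of $\phi$ at points within distance $h$ of $S$. Then $\omega_S\le2$ and $\sum_S\omega_S\le Ch^{1-l}$.

*Proof*

The first bound is immediate. Let $t=3\sqrt l\,h$, let $v_1,\dots,v_l$ be an orthonormal basis, and put

$$\Sigma(x)=\sum_{i=1}^l[\phi(x+tv_i)-2\phi(x)+\phi(x-tv_i)].$$

Fix $x\in S$ and $g\in\partial\phi(x)$. The convex function $\phi(\xi)-\phi(x)-g^{\mathrm T}(\xi-x)$ is nonnegative. It is at most $\Sigma(x)$ at the points $x\pm tv_i$, and hence on their convex hull, which contains $x+B_{3h}$. Its subgradients on $x+B_{2h}$ therefore have norm at most $\Sigma(x)/h$. Thus $\omega_S\le2\Sigma(x)/h$ for all $x\in S$.

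The $i$th term of $\Sigma$ is nonnegative and has integral at most $2t^2$ along each line parallel to $v_i$. So $\int_D\Sigma\le Ch^2$ and $\sum_S\operatorname{vol}(S)\,\omega_S\le Ch$. Since $\operatorname{vol}(S)\ge h^l/C$, the lemma follows. □

A *random flat* is $E=y+L$, where $L$ is a uniformly distributed $r$-dimensional linear subspace and, given $L$, $y$ is uniform on $L^\perp\cap B_l$. Let $\kappa$ be the $d$-volume of this ball, and let $\lambda_E$ be $\kappa$ times $r$-dimensional Lebesgue measure on $E\cap D$. For bounded Borel $\Gamma$ on $D$,

$$\mathbb E\int\Gamma\,d\lambda_E=\int_D\Gamma\,d\xi,\qquad\lambda_E(D)\le C,\qquad\lambda_E(S)\le Ch^r. \tag{2.2}$$

One flat meets many cells, so the errors in different cells are dependent. The next lemma shows that matching moments up to degree $r$ makes the covariances summable.

**LEMMA 2.3**

Let $\Gamma$ be bounded and Borel, with $\int_S\Gamma b\,d\xi=0$ for every cell $S$ and every polynomial $b$ of degree at most $r$. Then $\int\Gamma\,d\lambda_E$ has mean zero and

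$$\mathbb E\Big(\int\Gamma\,d\lambda_E\Big)^2\le Ch^{l+r}\sum_S\|\Gamma\|_S^2.$$

*Proof*

The mean is zero by (2.2). Extend $\Gamma$ by zero and put $F(v)=\int\Gamma(\xi)\Gamma(\xi+v)\,d\xi$. Given $L$, the second moment equals $\kappa\int_LF$. By polar coordinates, $\mathbb E\int_LF$ is a constant multiple of $\int_{\mathbb R^l}F(v)|v|^{-d}dv$; this is a case of the Blaschke–Petkantschin formula. The second moment is therefore a constant multiple of $\sum_{S,S'}I_{SS'}$, where

$$I_{SS'}=\int_S\int_{S'}\Gamma(\xi)\Gamma(\xi')|\xi-\xi'|^{-d}\,d\xi'd\xi.$$

Let $\delta$ be the distance between $S$ and $S'$. We claim that

$$|I_{SS'}|\le Ch^{l+r}(1+\delta/h)^{-l-1}\|\Gamma\|_S\|\Gamma\|_{S'}. \tag{2.3}$$

For $\delta\le2h$ this follows from $\int_{B_{4h}}|v|^{-d}dv\le Ch^r$. For $\delta>2h$, subtract from $\xi\mapsto|\xi-\xi'|^{-d}$ its Taylor polynomial of degree $r$ at a point of $S$. This does not change $I_{SS'}$. The remainder on $S$ is at most $Ch^{r+1}\delta^{-l-1}$, which gives (2.3).

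For $t\ge1$, at most $Ct^l$ cells lie within distance $th$ of $S$. Hence $\sum_{S'}(1+\delta/h)^{-l-1}\le C$. Now sum (2.3), using $2\|\Gamma\|_S\|\Gamma\|_{S'}\le\|\Gamma\|_S^2+\|\Gamma\|_{S'}^2$. □

## 3. Lower dimensional approximation on a convex body

We now move part of a density onto $n$ random flats. The part left behind is adjusted to cancel the errors in the local moments, and will later be moved onto fresh flats. Random sampling with local moment matching was used for points by Bourgain and Lindenstrauss [5]. Passing a residual to a new batch of samples resembles the golfing scheme of Gross [9].

Define

$$\varepsilon_k(h,N)=h^{1-k}\min\big\{h,\ \sqrt N\,h^{(l+1)/2}+Nh^d\big\}.$$

**PROPOSITION 3.1**

For each $\Lambda\ge2$ there are constants $C_1\ge1$ and $n_0$ with the following property. Let $w$ be Borel with $1\le w\le\Lambda$ on $D$. Let $n\ge n_0$ and $h=(C_1\log n/n)^{1/d}$. Then there are a random function $w^+$ with $1\le w^+\le2$ on $D$, and a random sum $\sigma$ of $n$ nonnegative measures, each with a bounded density on a section of $D$ by an $r$-flat, such that

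$$\mu=\sigma+\big(\tfrac13w^+-w\big)\,d\xi$$

has the following properties.

(a) $\int_Sb\,d\mu=0$ for all cells $S$ and all polynomials $b$ of degree at most $r$.

(b) $\Delta_k(\mu;\phi,v)\le C\varepsilon_k(h,N)$ for all $N\ge1$, $\phi\in\mathcal F_N$, $|v|\le1$ and $k=0,1$.

(c) $\mathbb E\,\Delta_k(\mu;\phi,v)^2\le Ch^{l+3-2k}$ for each $\phi\in\mathcal F$, $|v|\le1$ and $k=0,1$.

The flats are $n$ independent random flats conditioned on an event of probability at least $1/2$.

*Proof*

We begin with unconditioned independent random flats $E_1,\dots,E_n$. Once $C_1$ is fixed, we take $n_0\ge3$ so large that $h\le1$. Then $1/n\le\log n/n\le h^d\le h$.

*Step 1: Construction.* Put $u=w-\frac12$. For each cell, orthonormalize the monomials of degree at most $r$ in $L^2(S,u\,d\xi)$, obtaining polynomials $b_{Sj}$. The cell lies between concentric balls with radii comparable to $h$, and $\frac12\le u\le\Lambda$. Equivalence of norms on polynomials therefore gives $\|b_{Sj}\|_S\le Ch^{-l/2}$. Consequently, the orthogonal projection $\Pi$ in $L^2(D,u\,d\xi)$ onto cellwise polynomials of degree at most $r$ satisfies

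$$\|\Pi G\|_S\le C\|G\|_S. \tag{3.1}$$

Define

$$\sigma=\frac1n\sum_{i=1}^nu\lambda_{E_i},\qquad \rho=\sum_j\Big(\int_Sb_{Sj}\,d\sigma-\int_Sb_{Sj}u\,d\xi\Big)b_{Sj}\ \text{ on }S,$$

and $w^+=3(\frac12-u\rho)$. Then $\mu=\sigma-(1+\rho)u\,d\xi$, and (a) follows from orthonormality.

By (2.2), the variable $Y=h^{-l/2}\int_Sb_{Sj}u\,d\lambda_E$ satisfies $|Y|\le Ch^{-d}$ and $\mathbb E|Y|\le C$. Its variance is thus at most $Ch^{-d}$. There are at most $Ch^{-l}\le Cn^l$ pairs $(S,j)$. Theorem 2.1 with $\tau=(l+1)\log n$ shows that

$$\sup_D|u\rho|\le C/\sqrt{C_1}$$

with probability at least $1-C/n$, where $C$ does not depend on $C_1$. Fix $C_1$ so that this bound is at most $1/6$, and increase $n_0$ so that the probability is at least $3/4$. Call this event $\Omega_1$. On it, $1\le w^+\le2$. By (a), we then have

$$\mu+w\,d\xi\ge0,\qquad|\mu|(S)\le2\int_Sw\,d\xi\le Ch^l. \tag{3.2}$$

*Step 2: One test function.* Let $G$ be a fixed bounded Borel function on $D$ and put $\Gamma=u(G-\Pi G)$. This function is not random, and it satisfies the hypothesis of lemma 2.3. Since $1+\rho$ is a cellwise polynomial of degree at most $r$, we have $\int\Gamma(1+\rho)\,d\xi=0$. Together with (a), this gives

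$$\int G\,d\mu=\int(G-\Pi G)\,d\mu=\frac1n\sum_{i=1}^n\int\Gamma\,d\lambda_{E_i}. \tag{3.3}$$

Let $\phi\in\mathcal F$ and $|v|\le1$. For $k=0$, take $G=\phi$. For $k=1$, take either $G=\phi'(\cdot\,;v)$ or the difference quotient

$$G_{\phi,v}(\xi)=n[\phi(\xi+v/n)-\phi(\xi)].$$

On $S$, the function $\phi$ is within $h\omega_S$ of an affine function, and the other two functions oscillate by at most $\omega_S$. As $r\ge1$, (3.1) gives

$$\|G-\Pi G\|_S\le Ch^{1-k}\omega_S. \tag{3.4}$$

By (2.2) and lemmas 2.2 and 2.3, the summands in (3.3) have mean zero, are bounded by $Ch^{1-k}$, and have variance at most $Ch^{2-2k}h^{r+1}$. In particular,

$$\mathbb E\Big(\int G\,d\mu\Big)^2\le Ch^{r+3-2k}/n\le Ch^{l+3-2k}. \tag{3.5}$$

On $\Omega_1$, the first equality in (3.3), together with (3.2), (3.4) and lemma 2.2, also gives

$$\Big|\int G\,d\mu\Big|\le Ch^{2-k}\quad\text{for all }\phi\in\mathcal F,\ |v|\le1. \tag{3.6}$$

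*Step 3: Uniformity.* Let $\phi\in\mathcal F_N$. Since $\mu(D)=0$, we may assume $\phi(0)=0$. Only values on $B_{l+1}$ matter, so affine pieces with intercept below $-2(l+1)$ may be deleted. The pair $(\phi,v)$ is then described by $(l+1)N+l$ bounded parameters. Hence there is a set of at most $n^{C_2N}$ such pairs that approximates every pair within $n^{-3}$, uniformly on $B_{l+1}$ for $\phi$ and in norm for $v$. The corresponding functions $\phi$ and $G_{\phi,v}$ are approximated within $3n^{-2}$ on $D$.

Apply theorem 2.1 to (3.3) for these two functions and each pair in the set, with $\tau=(C_2+3)N\log n$. The total failure probability over all $N$ is at most $4\sum_{N\ge1}n^{-3N}<1/4$. Call the complementary event $\Omega_2$. On $\Omega_1\cap\Omega_2$,

$$\Big|\int G\,d\mu\Big|\le Ch^{1-k}\big(\sqrt N\,h^{(l+1)/2}+Nh^d\big) \tag{3.7}$$

for all $N$, $\phi\in\mathcal F_N$ and $|v|\le1$, where $G=\phi$ if $k=0$ and $G=G_{\phi,v}$ if $k=1$. Here we used $\log n/n\le h^d$ and $r+1+d=l+1$. By (3.2), passing from the finite set to all pairs costs at most $Cn^{-2}\le Ch^{d+1}$.

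It remains to replace the difference quotient by the derivative. For $G=G_{\phi,v}$, convexity gives $G(\xi-v/n)\le\phi'(\xi;v)\le G(\xi)$. By the positivity in (3.2),

$$\int[\phi'(\xi;v)-G(\xi)]\,\mu(d\xi)\le\Lambda\int_D[G(\xi)-G(\xi-v/n)]\,d\xi\le C/n\le Ch^d.$$

The second inequality holds because $|G|\le1$ and $D-v/n\subset(1+1/n)D$. With (3.6) and (3.7), this proves (b) on $\Omega_1\cap\Omega_2$.

Finally, condition on $\Omega_1\cap\Omega_2$, which has probability at least $1/2$. Second moments at most double, so (3.5) gives (c). □

## 4. Combined approximation

We impose two conditions on $P$.

(i) $P$ has a density $f$, and $\int|\xi|^pP(d\xi)<\infty$ for some $p>1$.

(ii) $g\le f\le\Lambda_0g$ for a constant $\Lambda_0$ and a finite sum $g$ of bounded nonnegative quasi-concave functions.

Condition (i) is the assumption on $P$ in [3, theorem 4.4]. Condition (ii) is additional. It allows us to split $P$ into layers to which proposition 3.1 applies. From now on, constants may depend on $P$, but not on $K$, $N$ or the program.

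**LEMMA 4.1**

Under (i) and (ii), $f=\sum_{j\ge1}f_j$ almost everywhere, where $f_j$ vanishes outside a convex body $D_j$ and $0<a_j\le f_j\le2\Lambda_0a_j$ on $D_j$. Each $D_j$ contains a ball whose radius does not depend on $j$. Put $m_j=\int f_j$ and $R_j=1+\max_{D_j}|\xi|$. For every $1\le s<p$ there are $C$ and $\theta<1$ such that

$$m_jR_j^s\le C\theta^j. \tag{4.1}$$

Moreover, the orthogonal projections of $P$ onto $d$-dimensional subspaces have densities with a common bound.

*Proof*

If $g=\sum_ig_i$, we can treat the nonnull functions $fg_i/g$ separately and interleave the resulting sequences. So assume that $g$ is quasi-concave, with essential supremum $M$.

Let $D_j$ be the closure of $\{g>2^{-j}M\}$. These increasing convex sets have finite positive volume. They are therefore bounded and contain a common ball. The function $\tilde g=\sum_j2^{-j}M1_{D_j}$ satisfies $g\le\tilde g\le2g$ almost everywhere. After a change on a null set, $f_j=(f/\tilde g)2^{-j}M1_{D_j}$ has the stated bounds with $a_j=2^{-j-1}M$.

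Let $\xi_j$ be a point of $D_j$ of largest norm. On the subset $\frac34\xi_j+\frac14D_j$ of $D_j$ we have $|\xi|\ge|\xi_j|/2$, so (i) gives $m_j\le CR_j^{-p}$. Also $m_j\le C2^{-j}R_j^l$. The geometric mean of these bounds, with weight $(p-s)/(p+l)$ on the second, gives (4.1).

For any $r$-flat $E$, the body $D_j$ contains the midpoints between $E\cap D_j$ and the fixed ball. Hence $\operatorname{vol}_r(E\cap D_j)\le C\operatorname{vol}(D_j)$, and $\int_Ef_j\le Cm_j$. Summing over $j$ proves the last assertion. □

We can now prove the main result. Here $W_s$ denotes the Wasserstein metric of order $s$.

**THEOREM 4.2**

Suppose (i) and (ii), and let $1\le r<l$. For $K\ge2$ put $h=(\log K/K)^{1/d}$. There is a random probability measure $P^K$ of the form (1.3), constructed from $P$, $r$ and $K$ alone, with the following properties.

(a) Every realization satisfies, for all $N\ge1$ and $k=0,1$,

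$$e_k(P^K,N)\le Ch^{1-k}\min\big\{h,\ \sqrt N\,h^{(l+1)/2}+Nh^d\big\}.$$

In particular, $e_k(P^K,N)\le CN(\log K/K)^{\gamma_k}$.

(b) Every realization satisfies $W_s(P,P^K)\le C_sh$ for $1\le s<p$.

(c) For each normalized program, $\Psi_{P^K}$ is almost surely continuously differentiable. At each $x$, the root mean square error of order $k$ is at most $Ch^{(l+3)/2-k}$, whatever the number of dual vertices.

*Proof*

Let $\nu$ be the uniform distribution on the unit ball of an independent, uniformly distributed $r$-dimensional subspace. For bounded $K$ we may take $P^K=\nu$ and enlarge the constants.

For large $K$, put $J=\lfloor K^{1/8}\rfloor$ and

$$n_{ij}=\lfloor K/(8i^2j^2)\rfloor,\qquad1\le i,j\le J.$$

Then $n_{ij}\ge n_0$ and $\sum n_{ij}\le K-1$. The mesh sizes that proposition 3.1 assigns to these numbers satisfy $h_{ij}\le C(ij)^2h$.

By John's theorem [11], $D_j$ is the image, under an affine bijection $F_j$, of a convex body lying between $B_1$ and $B_l$. The linear part $M_j$ of $F_j$ satisfies $\|M_j\|\le R_j$. Since $D_j$ contains a ball of fixed radius, $\|M_j^{-1}\|\le C$. The measure $f_j\,d\xi$ is the image of $t_jw_{1j}\,d\xi$, where

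$$w_{1j}=(f_j\circ F_j)/a_j,\qquad t_j=a_j|\det M_j|\le Cm_j.$$

For each $j\le J$ and successively for $i=1,\dots,J$, apply proposition 3.1 to $w_{ij}$ with $\Lambda=2\Lambda_0$ and $n=n_{ij}$, using fresh flats. Put $w_{i+1,j}=w_{ij}^+$. Let $\sigma_{ij}$ and $\mu_{ij}$ be the images under $F_j$ of the resulting measures $\sigma$ and $\mu$, multiplied by $3^{1-i}t_j$.

Let $P'$ be the mass that remains. It is the sum of the images of $3^{-J}t_jw_{J+1,j}\,d\xi$ for $j\le J$ and of the measures $f_j\,d\xi$ for $j>J$. By (4.1), for $1\le s<p$ and some $\theta<1$,

$$\int(1+|\xi|)^sP'(d\xi)\le C\theta^J, \tag{4.2}$$

which decreases faster than any power of $h$. Define

$$P^K=\sum_{i,j}\sigma_{ij}+P'(\mathbb R^l)\,\nu.$$

The densities telescope in $i$, so

$$P^K-P=\sum_{i,j}\mu_{ij}+\big(P'(\mathbb R^l)\,\nu-P'\big). \tag{4.3}$$

Each term on the right has total mass zero. Thus $P^K$ is a probability measure of the form (1.3).

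If $\phi$ belongs to $\mathcal F_N$ or $\mathcal F$, then so does $\tilde\phi=(\phi\circ F_j)/R_j$, and

$$\phi'(F_j\xi;v)=R_j\,\tilde\phi'(\xi;M_j^{-1}v).$$

For $\phi\in\mathcal F_N$, proposition 3.1(b) and (4.1) therefore give

$$\Delta_k(\mu_{ij};\phi,v)\le C3^{-i}m_jR_j\,\varepsilon_k(h_{ij},N)\le C3^{-i}\theta^j(ij)^{C}\varepsilon_k(h,N).$$

These coefficients are summable, and the last term of (4.3) contributes at most $C\theta^J$ by (4.2). Since $\Delta_k$ is subadditive in the measure, (2.1) gives (a).

For (b), start from $P$ and add the $\mu_{ij}$ one at a time, in increasing order of $i$ for each $j$. All intermediate measures are probability measures. By proposition 3.1(a), each addition redistributes a mass of at most $C3^{-i}m_j$ within sets of diameter at most $R_jh_{ij}$. The triangle inequality, (4.1) and (4.2) give

$$W_s(P,P^K)\le C\sum_{i,j}(3^{-i}m_jR_j^s)^{1/s}h_{ij}+C\theta^{J/s}\le C_sh.$$

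For (c), fix a program. Almost surely, none of the flats is parallel to any of the finitely many hyperplanes $(\pi_i-\pi_j)^\perp$, $i\ne j$. Every translate of these hyperplanes then has $P^K$-measure zero. Hence the convex function $\Psi_{P^K}$ is differentiable everywhere, and so continuously differentiable.

Finally, apply proposition 3.1(c) to each $\mu_{ij}$, conditionally on the earlier batches. The scaling and summation used for (a), with Minkowski's inequality, give

$$\big(\mathbb E\,\Delta_k(P^K-P;\phi,v)^2\big)^{1/2}\le Ch^{(l+3)/2-k}$$

for each $\phi\in\mathcal F$ and $|v|\le1$. This is the assertion for $k=0$. For $k=1$, let $v$ run through an orthonormal basis of $\mathbb R^l$ and use $\|T\|\le1$. □

Given any countable family of programs, we can thus fix one realization that satisfies (a) and (b) and preserves differentiability for the whole family.

**COROLLARY 4.3**

Under the assumptions of theorem 4.2, let (1.1) be normalized, with at most $N$ dual vertices, optimal value $z^*$ and nonempty solution set $X^*$. Replacing $P$ by $P^K$ changes the optimal value by at most $CN(\log K/K)^{\gamma_0}$. Suppose also that, for some $\alpha>0$,

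$$c^{\mathrm T}x+\Psi(x)\ge z^*+\alpha\operatorname{dist}(x,X^*)^2\quad\text{on }X.$$

Then every solution of the approximating program is within $C\alpha^{-1}N(\log K/K)^{\gamma_1}$ of $X^*$.

*Proof*

The first assertion is immediate. Let $x^K$ solve the approximating program and let $x^*$ be a nearest point of $X^*$. The function $\Phi=\Psi-\Psi_{P^K}$ has Lipschitz constant at most $e_1(P^K,N)$. Therefore

$$\alpha|x^K-x^*|^2\le\Phi(x^K)-\Phi(x^*)\le e_1(P^K,N)\,|x^K-x^*|.\qquad\square$$

For comparison, the solution error indicated in [3, section 4] under strong convexity is $O(K^{-1/(2d)})$ in expectation.

## 5. Lower bounds

The two terms of the minimum in (1.4) come from different obstructions. One is that $K$ flats leave gaps of width about $K^{-1/d}$, which programs with two dual vertices can detect. The other is that some flat carries mass at least $1/K$.

For the first obstruction we write a smooth function that vanishes on the flats as a superposition of ridge functions. This adapts the harmonic analysis argument for points in [6]. The estimate of the superposition is a weighted version of the embedding in [14]. For $|u|=1$ and $t\in\mathbb R$, put

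$$Z_0(u,t)=\int(u^{\mathrm T}\xi-t)_+\,d(Q-P),\qquad Z_1(u,t)=(Q-P)\{\xi:u^{\mathrm T}\xi>t\}.$$

**LEMMA 5.1**

Let $0\le r<l$, and let $P$ and $Q$ be probability measures on $\mathbb R^l$ with finite first moments. Suppose that $P$ has a density bounded by $M$, that $P(B_R)\ge3/4$, and that $Q$ is carried by $K$ flats of dimension $r$. Then, for $k=0,1$,

$$\int_{|u|=1}\int_{\mathbb R}\frac{Z_k(u,t)^2}{1+t^2}\,dt\,du\ge C^{-1}K^{-(l+3-2k)/d}, \tag{5.1}$$

and $W_1(P,Q)\ge C^{-1}K^{-1/d}$. Here $C$ depends only on $l$, $M$ and $R$.

*Proof*

Let $a=c_0K^{-1/d}$. Choose $c_0\le1$ so small that the points of $B_R$ within $3a$ of the flats have $P$-measure at most $1/4$. This is possible because their volume is at most $CKa^d$.

Take the indicator of the set of points in $B_{R+1}$ at distance at least $2a$ from all the flats. Convolve it with a standard mollifier supported in $B_a$, and call the result $\chi$. Then $0\le\chi\le1$, $\chi$ vanishes on the flats, and

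$$\int\chi\,d(P-Q)\ge\tfrac12. \tag{5.2}$$

The function $\chi$ is supported in $B_{R+2}$, and its derivatives of order $j$ are $O(a^{-j})$. The case $j=1$ and (5.2) give the bound on $W_1$. By interpolation, $\chi$ and the functions $\xi_i\chi$ have norm at most $Ca^{-s}$ in the Sobolev space $H^s(\mathbb R^l)$, where $s=(l+3)/2-k$.

Fourier inversion in polar coordinates gives $\chi(\xi)=\int_{|u|=1}\chi_u(u^{\mathrm T}\xi)\,du$, with

$$\chi_u(t)=\frac1{2(2\pi)^l}\int_{\mathbb R}|\tau|^{l-1}\hat\chi(\tau u)e^{i\tau t}\,d\tau.$$

Apply Plancherel's theorem to $\tau^{2-k}|\tau|^{l-1}\hat\chi(\tau u)$ and to its derivative in $\tau$. Integrating over $u$ gives

$$\iint(1+t^2)|\chi_u^{(2-k)}(t)|^2\,dt\,du\le C\int_{\mathbb R^l}(1+|\zeta|^2)^s\big(|\hat\chi|^2+|\nabla\hat\chi|^2\big)\,d\zeta\le Ca^{-2s}. \tag{5.3}$$

The same one-dimensional estimate shows that $\chi_u'$ and $\chi_u''$ are integrable. Since $\chi_u$ and $\chi_u'$ vanish at infinity,

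$$\chi_u(y)=\int\chi_u'(t)1_{\{y>t\}}\,dt=\chi_u(0)+\int\chi_u''(t)\,[(y-t)_+-(-t)_+]\,dt.$$

The bracket is bounded by $|y|$, so Fubini's theorem applies and yields

$$\int\chi\,d(Q-P)=\iint\chi_u^{(2-k)}(t)\,Z_k(u,t)\,dt\,du.$$

Now (5.1) follows from (5.2), (5.3) and the Cauchy–Schwarz inequality. □

**THEOREM 5.2**

Suppose (i) and (ii), and let $1\le r<l$. Let $Q$ be any probability measure with finite first moment that is carried by $K$ flats of dimension $r$.

(a) $e_1(Q,2)\ge C^{-1}K^{-\gamma_1}$ and $e_0(Q,d+2)\ge C^{-1}K^{-\gamma_0}$.

(b) If the flats are parallel, then $e_k(Q,2)\ge C^{-1}K^{-(d+3-2k)/(2d)}$ for $k=0,1$.

(c) Let $Q$ be random, with a law that does not depend on the program or on $x$. For each $k=0,1$ there are a normalized program with two dual vertices and a point $x$ at which the root mean square error of order $k$ is at least $C^{-1}K^{-(l+3-2k)/(2d)}$.

*Proof*

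Take the program with dual vertices $0$ and $u$, and let $T=I$ and $x=tu$. Its value error is $|Z_0(u,t)|$. Its gradient error is at least $|Z_1(u,t)|$, since $-u\,Q\{u^{\mathrm T}\xi>t\}$ is a subgradient of $\Psi_Q$. The weight $(1+t^2)^{-1}$ is integrable, so (5.1) gives

$$e_k(Q,2)\ge C^{-1}K^{-(l+3-2k)/(2d)}. \tag{5.4}$$

Taking expectations in (5.1) proves (c).

For (b), project onto the common orthogonal complement of the flats. The image of $Q$ has at most $K$ atoms. The image of $P$ satisfies the hypotheses of lemma 5.1 with constants independent of the direction, by lemma 4.1. Apply lemma 5.1 with $(l,r)$ replaced by $(d,0)$.

For (a), choose a flat $E$ with $Q(E)\ge1/K$ and a point $\xi_0\in E$. Let $u$ be a unit vector orthogonal to $E$, and put $\phi(\xi)=|u^{\mathrm T}(\xi-\xi_0)|$. Then $\phi'(\cdot\,;u)+\phi'(\cdot\,;-u)$ is twice the indicator of a hyperplane containing $E$. By (2.1), $e_1(Q,2)\ge1/K$.

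Next, let $u_0,\dots,u_d$ be unit vectors orthogonal to $E$ that form a regular simplex centered at the origin. The function $\phi(\xi)=\max_iu_i^{\mathrm T}(\xi-\xi_0)$ vanishes on $E$ and is at least $\operatorname{dist}(\xi,E)/d$. Let $v$ be a unit vector parallel to $E$. For $a>0$ and $0<\epsilon\le1$, the function

$$\max\{\phi(\xi),\ a+\epsilon v^{\mathrm T}(\xi-\xi_0)\}$$

belongs to $\mathcal R_{d+2}$, with $z=\xi_0-(a/\epsilon)v$. Subtract $\phi$ and let $\epsilon\to0$. The bound on projected densities in lemma 4.1 gives

$$2e_0(Q,d+2)\ge\int(a-\phi)_+\,d(Q-P)\ge a\,(K^{-1}-Ca^d).$$

Choosing $Ca^d=1/(2K)$ shows that $e_0(Q,d+2)\ge C^{-1}K^{-1-1/d}$. These two bounds and (5.4) prove (a). □

Theorems 4.2(a) and 5.2(a) establish (1.5). The rates in theorem 4.2(b) and (c) are also optimal up to logarithms, by lemma 5.1 and theorem 5.2(c). Finally,

$$\gamma_k-\frac{d+3-2k}{2d}=\frac{\min\{r,d-1\}}{2d}.$$

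So for $1\le r\le l-2$, every scheme with a common matrix $H_i=H$ in (1.3) loses a power of $K$ in the uniform errors, whatever its weights and densities.

## 6. Examples

Conditions (i) and (ii) hold for log-concave densities, including nondegenerate normal densities, and for multivariate Student densities with more than one degree of freedom. They hold for densities that lie between two positive constants on a finite union of convex bodies and vanish elsewhere. They are also preserved by finite mixtures.

The table lists exponents $\alpha$ in errors of order $K^{-\alpha}$, with logarithms omitted. A pair gives the value exponent followed by the gradient exponent. The rows for scenarios and parallel flats are limits that no such scheme can exceed, by lemma 5.1 and theorem 5.2(b).

| | $l=5,\ r=1$ | $l=3,\ r=1$ | $l=4,\ r=2$ |
|---|---|---|---|
| Value bound through the Wasserstein metric | 1/4 | 1/2 | 1/2 |
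| Scenarios, uniform error | 4/5, 3/5 | 1, 2/3 | 7/8, 5/8 |
| Parallel flats, uniform error | 7/8, 5/8 | 5/4, 3/4 | 5/4, 3/4 |
| Theorem 4.2(a), uniform error | 1, 3/4 | 3/2, 1 | 3/2, 1 |
| Theorem 4.2(c), root mean square error | 1, 3/4 | 3/2, 1 | 7/4, 5/4 |

The middle column has the dimensions of the power planning experiment in [3], where three uniform demands were approximated on parallel lines. It lies on the threshold $l=2r+1$. For $l\ge2r+1$, the uniform rates with $K$ flats equal the lower bounds for $K^{l/d}$ scenarios, up to logarithms. For $l<2r+1$, the mass of a single flat limits the uniform rates, although the mean square rates remain faster.

## 7. Conclusions

Under (i) and (ii), lower dimensional approximations chosen independently of the program have the optimal exponents (1.4), uniformly over normalized programs with at most $N$ dual vertices, for any fixed $N\ge d+2$. The number of flats needed for a given accuracy is determined within one logarithmic factor.

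We have not removed that factor, determined the best dependence on $N$, or decided whether (ii) can be replaced by boundedness of the density. The constants depend on the dimension and on $P$. The parameter $K$ counts $r$-dimensional integrals rather than arithmetic operations. The construction uses local moments of the density, and the densities it places on the flats vary from cell to cell, so an efficient implementation is a separate problem.
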